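# Adaptively Seeding a Social Network Beyond 1 − 1/e: A Cube-Root Law for Linear Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, a single budget pays first for users from an accessible core set, and then for those of their friends who happen to arrive. For linear influence models, Horel and Singer gave algorithms with approximation ratio $1-1/e$. We determine, up to a constant factor, by how much this ratio can be exceeded.

Suppose that all users have unit cost and that friends arrive independently, each with probability at least $p$. For every fixed $p>0$, we give a randomized algorithm with expected ratio $1-1/e+c\,(p\ln(2/p))^{1/3}$. Its running time is nearly linear in the number of edges, whatever the budget. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves $1-1/e+C\,(p\ln(2/p))^{1/3}$. Here $c$ and $C$ are absolute positive constants. The results are theoretical: our $c$ is very small, and the running time grows very quickly with $1/p$.

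## 1. Introduction

Influence maximization asks which users of a social network should be rewarded so that a message spreads widely [17]. Often a campaign can only contact a *core set*, such as its own customers, and few of them are influential. The adaptive seeding model of Seeman and Singer [22] works around this restriction in two stages. The campaign rewards some core users, observes which of their friends arrive, and spends what is left on the best of those friends.

**Linear influence.** Horel and Singer [15] studied the case in which influence is additive, as it is in the voter model. They gave two $(1-1/e)$-approximation algorithms and reported large gains on Facebook data, with arrival probabilities ranging from $0.01$ to $1$. To our knowledge their ratio has not been improved, even when every friend arrives.

Since the first stage resembles maximum coverage, the ratio looks final [11]. However, maximum coverage gives away the covered elements for free, whereas a campaign has to pay for each friend it uses. This leads to our question.

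> *How well can linear adaptive seeding be approximated when friends arrive with probability at least $p$, and how quickly?*

**Warmup.** A heuristic calculation suggests the answer. Suppose that a fractional solution spends $t$ of its budget $k$ on the second stage. Independent rounding reaches only a $1-1/e$ fraction of the intended friends. The rewards meant for the others can buy more core users, which improves the ratio by about $t/k$.

On the other hand, the solution targets at most $t/p$ friends, or roughly $D=t/(pk)$ per core user. The value of a core user should then fluctuate by a relative amount $1/\sqrt D$ during the rounding. Favoring the luckiest users should gain about $\sqrt{\ln D/D}$. A hard instance must keep both $pD$ and $\sqrt{\ln D/D}$ small, and the two balance at the order of

$$\gamma_p=\big(p\ln(2/p)\big)^{1/3}.$$

**Scalability.** Let $X$ be the core set and $n$ the number of its friends. One algorithm of [15] calls a general LP solver. The other takes time $O(n\log n+k^2|X|\min(k/p,n))$. We look for a running time close to the number $|E|$ of edges between the core set and its friends.

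**Main results.** We show that the warmup gives the right order for arbitrary networks and weights. Both theorems concern linear influence, unit costs and independent arrivals.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $p\in(0,1]$. On instances whose arrival probabilities are all at least $p$, a randomized algorithm obtains expected influence at least $(1-1/e+c\gamma_p)\,\mathrm{OPT}$ in expected time $O_p(|E|\log|E|)$.*

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every fixed $p\in(0,1]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm has expected ratio $1-1/e+C\gamma_p$. This holds even if all friends have the same weight and arrive with probability exactly $p$.*

Independence is necessary for Theorem 1. With correlated arrivals, the attainable gain is at most $3p$ under the same complexity assumption (Proposition 4).

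**Paper organization.** Section 2 defines the model. Section 3 solves a non-adaptive relaxation and relates it to adaptive solutions. Section 4 gives the algorithms, Section 5 proves hardness, and Section 6 discusses related work. The longer proofs are in the appendices.

## 2. Model

We write $\mathcal N(S)$ for the neighborhood of $S\subseteq X$, so that $n=|\mathcal N(X)|$. For a vector $r$ and a set $B$, we write $r(B)=\sum_{u\in B}r_u$.

**The seeding problem.** Each $u\in\mathcal N(X)$ has a weight $w_u\ge0$ and belongs to the set $R$ of arrivals independently with probability $p_u$. The value of a first-stage set $S\subseteq X$ with $|S|\le k$ is

$$A(S)=\mathbb E_R\,\max\{w(T):\ T\subseteq R\cap\mathcal N(S),\ |T|\le k-|S|\},$$

and $\mathrm{OPT}=\max_S A(S)$. We may assume that $2\le k\le|X|+n$, that some weight is positive, and that no core node is isolated. We put $a_u=p_uw_u$, and call $\sum_{u\in B}p_u$ the *load* of a set $B$.

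**Evaluation.** Sort $\mathcal N(S)$ by decreasing weight. A friend is selected exactly when she arrives and fewer than $k-|S|$ of her predecessors do. After sorting, dynamic programming therefore computes $A(S)$ in time $O(nk)$.

**Conventions.** The letters $c$ and $C$ denote absolute positive constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless subscripted. Elementary operations on reals and samples from standard distributions take unit time.

## 3. Non-adaptive Optimization

The proofs for this section are in Appendix A.

### 3.1 The Relaxation

We use the linear program of [15], without its redundant upper bounds on $\lambda$:

$$\mathrm{LP}=\max\Big\{\sum_u a_uq_u:\ \ \sum_{v\in X}\lambda_v+\sum_up_uq_u\le k,\quad 0\le q_u\le\min\Big(1,\sum_{v\in X\cap\mathcal N(u)}\lambda_v\Big),\quad\lambda\ge0\Big\}.$$

**Proposition 1.** *We have $\mathrm{OPT}\le\mathrm{LP}$. For $0<\eta<1$, a feasible solution of value at least $(1-\eta)\mathrm{LP}$ can be found in time $O(\eta^{-2}|E|\log|E|)$.*

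Fix such a solution. Let $L=\sum_ua_uq_u$ be its value and $t=\sum_up_uq_u$ its second-stage spending. A *block* is a subset of $\mathcal N(v)$ of load at most $10$, where $v\in X$ is called its owner. We also allow an empty block without an owner.

**Lemma 1.** *If all $p_u\ge p$, then in time $O_p(|E|\log|E|)$ we can assign nonnegative masses to at most $|E|$ blocks so that the total mass is at most $k-0.8t$ and the blocks containing $u$ have mass exactly $q_u$.*

### 3.2 From Blocks to Adaptive Solutions

Some loss against the relaxation is unavoidable when the budget is small. With one core node, $k=2$ and $1/p$ friends of unit weight and probability $p$, we have $\mathrm{LP}=1$ but $\mathrm{OPT}=1-(1-p)^{1/p}$. We therefore use a conversion with an explicit error term in place of the one in [15].

**Lemma 2.** *Let $\tau\le k$ be an integer and let $0\le r_u\le p_u$. Choose at most $k-\tau$ blocks by any random procedure, with union $B$ and set of owners $S$. Suppose that $r(B)\le Z$ for a random variable $Z$ with $\mathbb EZ\le\tau-k^{2/3}$ and $\operatorname{Var}Z=O(k)$. Then*

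$$\mathbb EA(S)\ge\mathbb E\sum_{u\in B}r_uw_u-O(k^{-1/3})\,\mathrm{LP}.$$

## 4. Algorithms

We give one algorithm for each of the two effects in the warmup, and choose between them according to $t/k$.

### 4.1 Moving Budget to the First Stage

Add mass to the empty block until the total is $k-0.8t$. Set $\tau=\lceil0.7t+k^{2/3}\rceil$, sample $k-\tau$ blocks independently in proportion to their masses, and seed their owners $S$.

**Proposition 2.** *For $k$ larger than an absolute constant,*

$$\mathbb EA(S)\ge\Big(1-\frac1e+\frac t{40k}\Big)L-O(k^{-1/3})\,\mathrm{LP}.$$

*Proof.* Put $\zeta=t/(10k)-10k^{-1/3}$ and $\alpha=1-e^{-1-\zeta}\le0.7$. Since $(k-\tau)/(k-0.8t)\ge1+\zeta$, the union $B$ contains $u$ with probability

$$\pi_u\ge1-e^{-(1+\zeta)q_u}\ge\alpha q_u.$$

Set $r_u=p_u\alpha q_u/\pi_u$, with $r_u=0$ if $q_u=0$. Then $\mathbb Er(B)=\alpha t$ and $\mathbb E\sum_{u\in B}r_uw_u=\alpha L$. Replacing one sample changes $r(B)$ by at most $10$, so its variance is $O(k)$ by the Efron–Stein inequality. Apply Lemma 2, and note that $\alpha\ge1-1/e+t/(40k)-O(k^{-1/3})$. ∎

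### 4.2 Rounding When Few Friends Are Targeted

When $t$ is small, the blocks are small on average. The next proposition exploits this while controlling the load of the chosen blocks, which the second stage has to pay for.

**Proposition 3.** *There are absolute constants $c,D_0>0$ with the following property. Let $D_0\le D\le s$ be integers. Let $\mathcal F$ be a list of sets of size at most $b$, with masses $x_v\ge0$ summing to $s$. Suppose that the numbers $y_u=\sum_{v\ni u}x_v$ satisfy $y_u\le1$ and $\sum_uy_u\le Ds/2$. Given weights $a_u\ge0$, a randomized procedure selects at most $s$ sets such that:*

1. *their union has expected weight at least $\big(1-1/e+c\sqrt{\ln D/D}\big)\sum_ua_uy_u$;*
2. *for every $\ell:\mathcal F\to[0,1]$, the sum of $\ell$ over the selected sets is at most a random variable with mean $9\sum_vx_v\ell(v)$ and variance $O(s)$.*

*The procedure can be simulated within total variation distance $1/s$ in expected time $O_{D,b}((|\mathcal F|+s)\log(|\mathcal F|+s))$.*

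The proof is in Appendix B. It first reduces to *regular instances*. Such an instance has $\Delta s$ sets, where $\Delta=D^2$, each of mass $1/\Delta$. It has at most $Ds$ elements, each lying in exactly $\Delta$ sets.

When discussing regular instances, $v$ and $w$ denote sets, and $\int dv$ denotes a sum over sets divided by $\Delta$. We scale the total weight to $L=s/100$ and call $v$ *light* if $a(v)\le1$. We put

$$a_{vw}=a(v\cap w),\qquad\rho=\sqrt{\ln D/D}.$$

A *draw* is a random multiset of sets with three properties:

- its expected size is $s$;
- each set has expected multiplicity at most $2/\Delta$;
- the sum over it of any fixed $[0,1]$-valued function has variance $O(s)$.

The *surplus* of a draw is its expected covered weight minus $(1-1/e)L$.

For a family $\mathcal G$ of light sets, define

$$K(u,u')=\int_{\mathcal G}\mathbf 1\{u,u'\in v\}\,dv,\qquad\Lambda_j(u)=\sum_{u'}a_{u'}K(u,u')^j,\qquad G=\sum_ua_u\Lambda_4(u).$$

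We call $\mathcal G$ *good* if the following hold:

- **(G1)** $\int_{\mathcal G}a(v)\,dv\ge L/2$.
- **(G2)** $\int_{\mathcal G}(a_{vw}-\rho)^+dw\le\rho$ for every $v\in\mathcal G$.
- **(G3)** $G\le48\rho^2s$.

**Lemma 3.** *For every regular instance we can construct either a good family, or three draws of which at least one has surplus $c\rho s$ or more.*

The idea is that overlapping sets should be chosen with negative correlation. Correlated Gaussians turn the trace norm of a matrix of overlaps into surplus. If this trace norm is small, a fourth-moment argument produces a good family.

**Lemma 4.** *Given a good family, we can construct a draw with surplus at least $c\rho s$.*

Here we sample some sets first, and then raise the probability of the remaining sets that these samples happened to miss. The resulting correlations could cost more than we gain. We cancel all the pairwise correlations exactly with additional Gaussian noise, and show that the higher-order ones are negligible.

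### 4.3 The Complete Algorithm

Small budgets are handled by color coding (Appendix B.5).

**Lemma 5.** *If all $p_u\ge p$, a randomized algorithm obtains expected value at least $0.8\,\mathrm{OPT}$ in time $O_{k,p}(|E|\log|E|)$.*

*Proof of Theorem 1.* We choose a small absolute constant $\delta\le1/40$ and then a large absolute constant $C_0$. If $k<C_0/p$, use Lemma 5. Otherwise, apply Proposition 1 with $\eta=\gamma_p/C_0$, followed by Lemma 1.

If $t>\delta\gamma_pk$, Proposition 2 gives a gain of at least $\delta\gamma_pL/40$ over $(1-1/e)L$, up to its error term.

If $t\le\delta\gamma_pk$, set

$$\tau=\lceil9t+k^{2/3}\rceil,\qquad s=k-\tau,\qquad D=\max\big(\lceil D_0\rceil,\lceil\gamma_p/p\rceil\big).$$

For large $C_0$ we have $s\ge k/2\ge D$. Pad the total mass to $k$ with the empty block, and multiply all masses by $s/k$. Then $y_u=q_us/k$, and

$$\sum_uy_u\le\frac{ts}{pk}\le\frac{Ds}2.$$

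Apply Proposition 3 with $b=10/p$, and seed the owners of the selected blocks. Part 2, applied to one tenth of the load, verifies the hypothesis of Lemma 2 for $r_u=p_u$. Since $\sqrt{\ln D/D}\ge c\gamma_p$, we obtain

$$\mathbb EA(S)\ge(1-1/e+c\gamma_p-9\delta\gamma_p)L-O(k^{-1/3})\,\mathrm{LP}.$$

Here $c$ does not depend on $\delta$, and the last term includes the simulation error. Choose $\delta\le c/18$.

In both cases the gain is a constant multiple of $\gamma_p$. The errors satisfy $\eta+k^{-1/3}=O(C_0^{-1/3}\gamma_p)$, so a large $C_0$ absorbs them. Since $k=O(|E|)$, the running time is as claimed. ∎

## 5. Hardness

We need a version of Feige's theorem [11] with few elements per unit of budget. Its proof is in Appendix C.

**Lemma 6.** *For each integer $D\ge2$, there is a randomized polynomial-time reduction from 3SAT to set systems with $Ds$ elements, where $s$ can be made larger than any given constant, with the following properties.*

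- *If the formula is satisfiable, some $s$ sets cover all elements.*
- *Otherwise, with probability at least $1-e^{-s}$, every family of $\alpha s$ sets with $\alpha\le2$ covers at most a fraction $1-e^{-\alpha}+O(\sqrt{\ln D/D})$ of the elements.*

*Proof of Theorem 2.* By increasing $C$, we may assume that $p$ is small. Take $D=\lceil\gamma_p/p\rceil$, so that $pD$ and $\sqrt{\ln D/D}$ are both $O(\gamma_p)$. Turn the sets into core nodes, and the elements into friends of weight $1$ and probability $p$. Let $k=s+\lceil pDs\rceil\le2s$.

In the satisfiable case, seeding the cover gives

$$\mathrm{OPT}\ge\mathbb E\min\{\mathrm{Bin}(Ds,p),\,pDs\}\ge pDs-\sqrt{pDs}.$$

In the other case, with high probability every $S$ with $|S|\le k$ satisfies

$$A(S)\le p\,|\mathcal N(S)|\le pDs\,\big(1-1/e+O(\gamma_p+1/s)\big).$$

For large $s$ and $C$, an algorithm with the stated ratio exceeds the second bound in the satisfiable case, with probability bounded below in terms of $p$ alone. Running it repeatedly and evaluating $A$ decides 3SAT with bounded error. ∎

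The theorem also holds when weights are degrees, as in the experiments of [15]. It suffices to attach leaves to the friends until their degrees are equal.

**Correlated arrivals.** The same lemma shows that bounds on the individual probabilities do not suffice for Theorem 1.

**Proposition 4.** *Fix $p>0$. Suppose that $R$ follows an explicitly listed distribution in which every friend arrives with probability at least $p$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm has expected ratio $1-1/e+3p$.*

*Proof.* Choose $D$ so that the error in Lemma 6 is at most $p/2$. Replace each element by $s$ friends of weight $1$, and set $k=2s$. With probability $p$ everyone arrives. Otherwise, only the copies of one uniformly random element arrive.

A cover has value $s$. In the unsatisfiable case, a solution that leaves $\beta s$ for the second stage has value at most

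$$s\big[p\beta+\min(1,\beta)(1-e^{\beta-2})+p/2\big]\le s(1-1/e+2.5p).$$

The inequality holds because $\beta(1-e^{\beta-2})$ increases on $[0,1]$. Conclude as in Theorem 2. ∎

## 6. Related Work

Adaptive seeding was introduced in [22]. Badanidiyuru et al. [4] obtained ratio $(1-1/e)^2$ for monotone submodular influence, and our blocks follow their idea of grouping a core node with boundedly many expected arrivals. Non-uniform costs are studied in [21]. The closest work is [15], from which we take the linear problem and its relaxation.

For maximum coverage, ratios above $1-1/e$ are known for bounded frequencies [1], for the greedy algorithm on sets of bounded size [5], and for budgets proportional to the number of sets [12]. These results do not supply the guarantees of Proposition 3, so we prove it in full.

Gains of order $1/\sqrt D$ over a random solution appear in the work of Barak et al. [6] on bounded-degree constraint satisfaction. Lemma 3 draws on the study of hypergraph cuts [7]. There, Räty and Tomon [19] use the trace norm after a random restriction, and Janzer and Portier [16] analyze Gaussian rounding by a Taylor expansion.

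Our LP solver is the method of Garg and Könemann [14] with the phases of Fleischer [13]. Color coding is due to Alon, Yuster and Zwick [2]. Lemma 6 combines Feige's reduction [11] with sparsification by sampling, as used by Trevisan [23]. Fast algorithms for single-stage influence maximization, a problem that goes back to [10], are given in [8, 9].

## Appendix A. Adaptivity Proofs

For a feasible $(\lambda,q)$, let $\phi_u=q_u/\sum_{v\in X\cap\mathcal N(u)}\lambda_v$, with $\phi_u=0$ if $q_u=0$. The *threshold set* of $v$ is $\{u\in\mathcal N(v):\phi_u\ge\vartheta\}$, where $\vartheta$ is uniform in $(0,1]$. If each $v$ spreads mass $\lambda_v$ according to the distribution of its threshold set, the mass containing $u$ is exactly $q_u$.

*Proof of Proposition 1.* For the first claim, as in [15], let $\lambda$ indicate an optimal first stage. Let $q_u$ be the probability that $u$ is selected given that she arrives. This solution is feasible and has value $\mathrm{OPT}$.

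For the algorithm, consider the packing LP with one column for each pair $(v,B)$ with $B\subseteq\mathcal N(v)$. The column has profit $a(B)$, entry $(1+\sum_{u\in B}p_u)/k$ in row $0$, and entry $1$ in each row $u\in B$. All $n'=n+1$ rows have capacity $1$. Threshold sets show that its optimum is at least $\mathrm{LP}$. Conversely, summing columns gives a feasible $(\lambda,q)$ of the same value.

Give every row length $\ell_i=1$. The *ratio* of a column is its inner product with $\ell$, divided by its profit. Repeat the following until some length reaches $n'^{1/\eta}$:

1. Choose a column whose ratio is within a factor $1+\eta$ of the minimum.
2. Add the multiple of it whose largest entry is $1$.
3. Multiply each $\ell_i$ by $1+\eta z_i$, where $z_i$ is the amount added to row $i$.

By weak duality, the minimum ratio is at most $\sum_i\ell_i/\mathrm{LP}$. The final profit $P$ therefore satisfies

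$$n'^{1/\eta}\le\sum_i\ell_i\le n'\exp\big(\eta(1+\eta)P/\mathrm{LP}\big).$$

Each row has received at most $1+\log_{1+\eta}n'^{1/\eta}$ in total. Scaling down gives value $(1-O(\eta))\mathrm{LP}$, and we rescale $\eta$.

To find the columns, work in phases with a threshold $\psi$. It starts at $1/\max_ua_u$, which is a lower bound on all ratios, and grows by a factor $1+\eta$ after each phase. In a phase, visit each $v$ and form

$$B=\{u\in\mathcal N(v):\psi a_u>\ell_u+\ell_0p_u/k\}.$$

Some column of $v$ has ratio at most $\psi$ exactly when this one does. Use it as long as that is the case. Within a visit $B$ only shrinks, so each use costs $O(|B|)$.

There are $O(\eta^{-2}\log n')$ phases. Each use multiplies either $\ell_0$, or all the lengths in $B$, by $1+\eta$. This happens $O(\eta^{-2}\log n')$ times per row, which gives the time bound. ∎

*Proof of Lemma 1.* Sort $\mathcal N(v)$ by decreasing $\phi_u$, and cut the list greedily into chunks of load at most $10$. Every chunk but the last has load greater than $9$. A threshold set is a prefix of the list. If its load is $\ell$, the chunks split it into at most $1+\ell/9$ blocks.

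Give each of these blocks the mass of the threshold set, and merge identical blocks. The total mass is at most $\sum_v\lambda_v+t/9\le k-0.8t$. Every block is a prefix of a chunk, so there are at most $|E|$ of them. The prefix ending at $u$ has mass $\lambda_v(\phi_u-\phi_{u'})$, where $u'$ is next in the chunk and $\phi_{u'}=0$ if there is no such element. ∎

*Proof of Lemma 2.* Fix $B$ with $r(B)\le\tau$. Thin the arrivals so that each $u\in B$ is marked independently with probability $r_u$. Select all marked friends, or a random $\tau$ of them if there are more.

Given that $u$ is marked, let $Q$ count the other marks. Its mean and variance are at most $\tau$. Thus $u$ is rejected with probability at most $\mathbb E(1+Q-\tau)^+/\tau\le2/\sqrt\tau\le2k^{-1/3}$.

By Chebyshev's inequality, $r(B)>\tau$ has probability $O(k^{-1/3})$. Finally, $a(B)\le11\,\mathrm{LP}$ always holds, because $(\mathbf 1_S/11,\mathbf 1_B/11)$ is feasible. Both losses are therefore $O(k^{-1/3})\mathrm{LP}$. ∎

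## Appendix B. Algorithm Proofs

Throughout B.1–B.4, $D_0$ is sufficiently large. A *sample of rate $r$* contains each set an independent $\mathrm{Poisson}(r/\Delta)$ number of times. We use two standard facts about such samples [18].

- For any function $\psi$, the product of $\psi$ over the sample has expectation $\exp\big(r\int(\psi-1)\big)$.
- (Mecke formula.) The expected sum of a quantity over ordered $j$-tuples of distinct sample members is $r^j$ times its expected integral over $j$ sets added to the sample.

For matrices, $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the $\ell_1$, $\ell_2$ and $\ell_4$ norms of the singular values.

### B.1 Reduction to Regular Instances

We derive parts 1 and 2 of Proposition 3 from Lemmas 3 and 4. Put $L_0=\sum_ua_uy_u$ and $\Gamma=\sum_ua_uy_u(1-y_u)$.

Our first candidate solution consists of $s$ independent samples from $x/s$. On $[0,1]$ we have $1-e^{-y}\ge(1-1/e)y+y(1-y)/(2e)$. So this candidate has expected value at least

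$$(1-1/e)L_0+\Gamma/(2e).\tag{1}$$

Next, keep only the elements with $y_u\ge1/2$. There are at most $Ds$ of them, and their weight $L$ lies between $L_0-2\Gamma$ and $2L_0$. If $L=0$, then (1) suffices. Otherwise, sample a list of $\Delta s$ sets independently from $x/s$.

If an element occurs more than $\Delta$ times, delete the extra occurrences. If it occurs fewer times, add *artificial* occurrences. To place them, move one pointer cyclically through the list, skipping sets that already contain the element. The pointer advances at most $\Delta$ steps per element, so each set grows by at most $D$.

The instance is now regular. Element $u$ has at most $\Delta(1-y_u)+\sqrt\Delta$ artificial occurrences in expectation.

Lemmas 3 and 4 give at most four draws, one of which has surplus at least $c\rho L$. If a draw has size $Z>s$, keep a random $s$ of its members. This loses at most $L\,\mathbb E(Z-s)^+/s=O(L/\sqrt D)$.

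The expected weight covered through artificial occurrences, over all four draws, is at most

$$8\sum_{u:\,y_u\ge1/2}a_u(1-y_u+1/D)\le16\Gamma+16L_0/D.$$

Hence the best of the draws has true expected value at least

$$(1-1/e+c\rho)L_0-18\Gamma.\tag{2}$$

Return the best of all candidates. A convex combination of (1) and (2) eliminates $\Gamma$ and proves part 1.

For part 2, bound the sum of $\ell$ by its sum over all candidates. Given the list, the sum over a draw has variance $O(s)$, and its mean is at most $2\int\ell(v)\,dv$. This last quantity has mean $2\sum_vx_v\ell(v)$ and variance $O(s)$. The required variable is the sum over the first candidate, plus $8\int\ell(v)\,dv$, plus the conditionally centered sums over the draws. ∎

### B.2 Proof of Lemma 3

**Heavy sets.** Call a set heavy if it is not light. The fraction $h_0$ of heavy sets is at most $1/100$. The first draw samples light sets at rate $1-h_0$ and heavy sets at rate $2-h_0$. The slope of $1-e^{-y}$ on $[0,2]$ lies in $[e^{-2},1]$, so the surplus is at least

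$$e^{-2}\int_{\rm heavy}a(v)\,dv-L/100.$$

We are done unless $\int_{\rm heavy}a(v)\,dv\le L/4$, which we now assume.

**Large overlaps.** Scan the ordered pairs $(v,w)$ of light sets with $a_{vw}>0$, including those with $v=w$, by decreasing $a_{vw}$. Select a pair unless $v$ has already been selected $\Delta$ times on the left, or $w$ has been selected $\Delta$ times on the right. Put $\nu=\Delta^{-2}\sum_{\rm selected}a_{vw}$.

Let $h_v$ be the sum of the weights of the $\Delta$-th selected pairs having $v$ on the left and on the right. A missing pair has weight zero. Put $e_{vw}=(a_{vw}-h_v-h_w)^+$. Then $\int h_v\,dv\le2\nu$, and $e_{vw}$ vanishes on unselected pairs. Integrating over light sets, we get

$$\int h_v\,dv+\iint e_{vw}\,dv\,dw\le3\nu.\tag{3}$$

**Correlated coins.** Take four independent samples $I_1,\dots,I_4$ of rate $1/2$, and let $v_i$ be the set of member $i$. Call the light members of $I_1\cup I_2$ *active*. Every other member $l$ receives an independent uniform sign $\sigma_l$ and is discarded if $\sigma_l=1$.

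Let $n_u$ count the members containing $u$, and let $d_u$ count the active ones. For active $i\in I_1$ and $j\in I_2$, put

$$H_{ij}=\sum_{u\in v_i\cap v_j}a_u2^{-n_u}\prod_{l\text{ inactive},\ u\in v_l}(1+\sigma_l).$$

The summand is $a_u2^{-d_u}$ if no kept inactive member covers $u$, and zero otherwise.

Let $W$ be a matrix of the same shape with operator norm at most $1$, chosen after seeing the samples and signs. Give the active members jointly Gaussian standard variables $g_i$. They are independent within $I_1$ and within $I_2$, and have cross-covariance $-W$. Given $g$, discard each active $i$ independently with probability $\chi(g_i)$, where $\chi(g)=\frac12+\frac14\sin g$.

The kept members form a draw. Indeed, each member is kept with probability $1/2$. Since the covariance of $g$ is at most $2I$, the Gaussian Poincaré inequality bounds the conditional variance of a sum by $O(|I_1|+|I_2|)$. Its conditional mean is a Poisson sum with variance $O(s)$. For $W=0$, the draw is a sample of rate $1$ and has surplus zero.

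**The second draw.** Join $i\in I_1$ to $j\in I_2$ if $(v_i,v_j)$ is a selected pair. Let $W$ be the adjacency matrix of the isolated edges. Both ends of such an edge are discarded with probability $\frac14-\frac1{16}\mathbb E\sin^2g$, independently of all other members.

Compared with $W=0$, no element is less likely to be covered. An element that lies in both ends of an isolated edge, and in no other member, gains a constant probability. Given an edge and an element in both its ends, these conditions hold with probability at least $e^{-3}$. By the Mecke formula, the surplus is at least $c\nu$.

We may thus assume that $\nu\le\delta_0\rho s$, for a small absolute constant $\delta_0\le1/4800$.

**The third draw.** Take $W=H(H^TH+D^{-2}I)^{-1/2}$. Then $\langle H,W\rangle\ge\|H\|_*-|I_2|/D$.

Let $P_u(z)$ be the probability that all active members containing $u$ are discarded when the cross-covariance is $-zW$. Gaussian interpolation gives

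$$\frac d{dz}\mathbb E\Phi(g)=-\sum_{i,j}W_{ij}\,\mathbb E\,\partial_i\partial_j\Phi(g)$$

for smooth $\Phi$ with bounded derivatives. We have $\mathbb E\chi'=e^{-1/2}/4$ and $|\chi|,|\chi'|,|\chi''|\le3/4$. With sums over the pairs for which $u\in v_i\cap v_j$, it follows that

$$P_u'(0)=-\frac{2^{-d_u}}{4e}\sum W_{ij},\qquad|P_u''(z)|\le\Big(\frac34\Big)^{d_u}\frac{d_u^2}4\sum W_{ij}^2\le2\sum W_{ij}^2.$$

By Taylor's theorem, the surplus is at least $\mathbb E\langle H,W\rangle/(4e)-\mathbb E\sum_{i,j}a_{v_iv_j}W_{ij}^2$. The rows and columns of $W$ have norm at most $1$, and $a_{vw}\le h_v+h_w+e_{vw}$. So (3) gives

$$\text{surplus}\ge\frac{\mathbb E\|H\|_*-s/D}{4e}-3\nu.\tag{4}$$

**Peeling.** Let $\mathcal G$ consist of the light sets with $h_v+\int e_{vw}\,dw\le\rho/2$. By (3), this omits light sets of mass at most $6\nu/\rho\le L/8$. Condition (G2) holds for $\mathcal G$ and all its subfamilies. For any family of light sets, (G2) implies

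$$\Lambda_2(u)=\iint_{v,w\in\mathcal G;\ v,w\ni u}a_{vw}\le2\rho,\qquad\int_{\mathcal G}a_{vw}\mathbf 1\{a_{vw}>2\rho\}\,dw\le2\rho,\qquad\int_{\mathcal G}a_{vw}^2\,dw\le2\rho,\tag{5}$$

where $v\in\mathcal G$ in the last two bounds. Define

$$F(v)=\iiint_{\mathcal G^3}a(v\cap v_2\cap v_3\cap v_4)^2,$$

so that $G=\int_{\mathcal G}F(v)\,dv$. Put $G_0=48\rho^2s$. While $G>G_0$ and some $v\in\mathcal G$ has $F(v)>16G^2/(G_0L)$, delete $v$ and update all quantities.

A deletion lowers $G$ by at least $F(v)/\Delta$, and so raises $1/G$ by at least $16/(\Delta G_0L)$. Before the last deletion we have $1/G<1/G_0$. The deleted mass is therefore at most $L/16+1/\Delta\le L/8$. Since the omitted and deleted sets are light, (G1) holds.

If the process ends with $G\le G_0$, the family is good. Otherwise,

$$G>G_0,\qquad\max_{v\in\mathcal G}F(v)\le f:=\frac{16G^2}{G_0L},\qquad\rho^2\le f.\tag{6}$$

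We show that (6) implies $\mathbb E\|H\|_*\ge c\rho s$, with $c$ independent of $\delta_0$. By (4), a small enough $\delta_0$ then finishes the proof.

**A test matrix.** Let $J_r$ be the members of $I_r$ whose sets lie in $\mathcal G$. Restrict $H$ to $J_1\times J_2$ and average over the signs outside $J_3\cup J_4$. Then center with respect to the signs of $J_3$, and again with respect to those of $J_4$. The result is

$$Y_{ij}=\sum_{u\in v_i\cap v_j}a_u2^{-n_u}\prod_{r=3,4}\Big(\prod_{l\in J_r,\ u\in v_l}(1+\sigma_l)-1\Big).$$

By convexity and the triangle inequality, $\mathbb E\|Y\|_*\le4\,\mathbb E\|H\|_*$.

Let $m_r$ count the members of $J_r$ that contain both $u$ and $u'$. Since $m_3+m_4\le n_u$,

$$\mathbb E\|Y\|_2^2=\mathbb E\sum_{u,u'}a_ua_{u'}2^{-n_u-n_{u'}}m_1m_2(2^{m_3}-1)(2^{m_4}-1)\le\mathbb E\sum_{u,u'}a_ua_{u'}m_1m_2m_3m_4\le G.\tag{7}$$

Define a tensor on $J_1\times\dots\times J_4$ by $T_{ijlm}=a(v_i\cap v_j\cap v_l\cap v_m)$ if all six pairwise overlaps are at most $2\rho$, and by zero otherwise. Put $Z_{ij}=\sum_{l,m}T_{ijlm}\sigma_l\sigma_m$.

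For fixed $v,w$, the first bound in (5) gives $\iint_{\mathcal G^2}a(v\cap w\cap v_3\cap v_4)^2\le2\rho a_{vw}$. By the second bound, the excluded quadruples contribute at most $24\rho^2s\le G/2$ to $G$. Hence

$$G/32\le\mathbb E\sum T_{ijlm}^2\le G.$$

Given four members containing $u$, the count $n_u$ is $4+\mathrm{Poisson}(2)$. Therefore

$$\mathbb E\langle Y,Z\rangle=\mathbb E\sum T_{ijlm}\sum_{u\in v_i\cap v_j\cap v_l\cap v_m}a_u2^{-n_u}\ge cG.\tag{8}$$

**The fourth moment.** We claim that

$$\mathbb E\|Z\|_4^4\le CfG.\tag{9}$$

Expand $\sum Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'}$. A term survives the expectation over signs only if its four indices from $J_3$ pair up, and likewise for $J_4$. As $T\ge0$, the result is at most a total of nine sums of the form

$$\sum T(\alpha,\beta,\gamma)\,T(\alpha,\beta',\gamma')\,T(\alpha',\beta,\gamma')\,T(\alpha',\beta',\gamma).$$

Here the four coordinates are grouped according to their pairing, with the first coordinate in $\alpha$ and the second in $\beta$. Sum over $\alpha$ and $\alpha'$, and apply Cauchy–Schwarz. Each sum is then at most $\|T_\alpha\|_4^4$, where $T_\alpha$ is $T$ viewed as a matrix with rows indexed by $\alpha$. Up to symmetry there are two cases.

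*Two coordinates against two.* For a nonnegative matrix, applying the AM–GM inequality to opposite entries of each rectangle gives

$$\|T_\alpha\|_4^4\le\sum T_{ijlm}^2\cdot(\text{row sum})\cdot(\text{column sum}).$$

The sum of row $(i,j)$ is at most $\sum_{u\in v_i\cap v_j}a_un_u^2$. Condition on four members with $T_{ijlm}\ne0$. By Minkowski's inequality, this sum has $L^2$ norm $O(a_{v_iv_j})=O(\rho)$. The same holds for the column. Thus $\mathbb E\|T_\alpha\|_4^4=O(\rho^2G)$.

*One coordinate against three.* Consider $\sum T(i,\beta)T(i,\beta')T(i',\beta)T(i',\beta')$. The terms in which the triples $\beta,\beta'$ agree in some coordinate already occur in the previous case. Of the other terms, those with $i=i'$ have expected sum at most $\int_{\mathcal G}F^2\le fG$.

The remaining terms involve eight distinct members. Writing $K_{12}$ for $K(u_1,u_2)$ and so on, their expected sum is at most

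$$\begin{aligned}\sum a_{u_1}a_{u_2}a_{u_3}a_{u_4}K_{12}K_{34}K_{13}^3K_{24}^3
&\le\sum a_{u_1}a_{u_2}K_{12}^2\Lambda_3(u_1)\Lambda_3(u_2)\\
&\le\sum_ua_u\Lambda_2(u)\Lambda_3(u)^2\ \le\ 4\rho^2G.\end{aligned}$$

The first two steps use AM–GM and symmetry. The last uses $\Lambda_3^2\le\Lambda_2\Lambda_4$ and (5). Since $\rho^2\le f$, this proves (9).

Finally, von Neumann's trace inequality and Hölder's inequality give

$$\mathbb E\langle Y,Z\rangle\le(\mathbb E\|Y\|_*)^{1/2}\,(\mathbb E\|Y\|_2^2)^{1/4}\,(\mathbb E\|Z\|_4^4)^{1/4}.$$

By (7)–(9), $\mathbb E\|Y\|_*\ge cG/\sqrt f=c\sqrt{G_0L}/4$. This is a constant multiple of $\rho s$, as required. ∎

### B.3 Proof of Lemma 4

Let $\varepsilon$ be a small absolute constant, and set

$$\kappa=\lceil4000/\varepsilon\rceil,\qquad M=\lceil D^{0.05}\rceil,\qquad\beta=D^{-0.24},\qquad\theta=0.01\sqrt{\ln D}.$$

We write $x\lesssim y$ if $x\le D^{C\varepsilon}y$ for all sufficiently large $D$, with $C$ independent of $\varepsilon$. We choose $\varepsilon$ so that each of the finitely many hidden factors is at most $D^{0.01}$, and then choose $D_0$.

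Put $z_u=K(u,u)$, and let $\mu$ be the measure $\frac13dw$ on $\mathcal G$. From $\mathcal G$, take the following independent samples:

- $\mathcal C_1,\mathcal C_1',\dots,\mathcal C_\kappa,\mathcal C'_\kappa$, each of rate $1/(3\kappa)$;
- a *pool* $\mathcal P$ of rate $M/3$.

Let $d_u$ now count the pool members containing $u$. For matrices indexed by $\mathcal P\times\mathcal G$, we regard the rows as vectors in $L^2(\mu)$. We write $\langle Y,W\rangle=\sum_{v\in\mathcal P}\int Y_{vw}W_{vw}\,d\mu$, and $\|\cdot\|$ for the associated norm.

**Step 1: signs.** Define

$$\xi_u=\prod_{i=1}^\kappa\big(\mathbf 1\{\mathcal C_i\text{ misses }u\}-\mathbf 1\{\mathcal C_i'\text{ misses }u\}\big).$$

A direct calculation gives

$$\mathbb E\,\xi_u\xi_{u'}=\Big(2e^{-(z_u+z_{u'})/(3\kappa)}\big(e^{K(u,u')/(3\kappa)}-1\big)\Big)^\kappa\in\big[0,K(u,u')^\kappa\big].\tag{10}$$

Call $u,u'$ *close* if $K(u,u')\ge D^{-\varepsilon}$. Suppose that $r\le2000$ and that some entry of $(u_1,\dots,u_r)$ is close to no other entry. Then

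$$|\mathbb E\,\xi_{u_1}\cdots\xi_{u_r}|\le D^{-4000}.\tag{11}$$

To see this, fix $i$. Except with probability $D^{-\varepsilon}$, no member of $\mathcal C_i\cup\mathcal C_i'$ contains both that entry and another one. On this event, exchanging the members that contain the entry between $\mathcal C_i$ and $\mathcal C_i'$ negates exactly one factor. Each $i$ thus contributes at most $D^{-\varepsilon}$ in absolute value, and different values of $i$ are independent.

We also have

$$|\operatorname{Cov}(\xi_{u_1}\xi_{u_2},\,\xi_{u_3}\xi_{u_4})|=O(K_{13}+K_{14}+K_{23}+K_{24}),\tag{12}$$

because the two products are independent given that no sampled set meets both pairs.

Our target is the matrix

$$Y_{vw}=\sum_{u\in v\cap w}b_u\xi_u,\qquad b_u=a_ue^{-1+2z_u/3}(1-1/M)^{d_u}.$$

By (10) and (G3),

$$\mathbb E\|Y\|^2\le MG\lesssim Ms/D.\tag{13}$$

**Step 2: a matrix correlated with $Y$.** Let $U^*$ consist of the elements with

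$$z_u\ge1/4,\qquad a_u\ge1/(1600D),\qquad\Lambda_4(u)\le D^{\varepsilon-1}.$$

By (G1), $\sum_ua_uz_u\ge L/2$. The three conditions remove at most $L/4$, $L/16$ and $L/16$ from this sum, the last by (G3). Put $v^*=v\cap U^*$. It follows that the sets $v\in\mathcal G$ with $a(v^*)\ge1/1600$ have mass at least $L/16$. Call them *useful*.

For $u\in U^*$, the bound on $\Lambda_4(u)$ shows that $a_u\lesssim1/D$, and that $u$ is close to $\lesssim1$ elements of $U^*$. Moreover, $|v^*|\lesssim D$ for $v\in\mathcal G$, so $\sum_{u'\in U^*}K(u,u')\lesssim D$.

For useful $v$, define

$$W_{vw}=\frac{\mathbf 1\{a_{vw}\le9\rho\}}{N_v}\sum_{u\in v^*\cap w}a_u\xi_u,$$

where the number $N_v$ is chosen so that $\mathbb E\|W_v\|^2=1$. All other rows are zero.

By (G2), the indicator excludes sets of mass at most $1/8$. Every $u\in v^*$ therefore keeps mass at least $1/8$. The diagonal terms of (10) now give $N_v^2\ge c\sum_{u\in v^*}a_u^2\ge c/D$.

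All covariances in (10) are nonnegative, and the mean of $b_u$ given one pool member is at least $ca_u$. Consequently,

$$\mathbb E\langle Y,W\rangle\ge cM\int_{\rm useful}N_v\,dv\ge cMs/\sqrt D.\tag{14}$$

**Step 3: four estimates.**

*(a) Entries.* The sum defining $W_{vw}$ has $m\lesssim Da_{vw}$ terms, with coefficients $\lesssim D^{-1/2}$. Let $j\le1000$. A $2j$-tuple in which every entry is close to another has at most $j$ components under closeness, so there are $\lesssim m^j$ such tuples. With (11), this gives

$$\mathbb EW_{vw}^{2j}\lesssim a_{vw}^j.$$

Taking $j=1000$ and using $a_{vw}\le9\rho$, we get $\Pr(|W_{vw}|>\beta)\lesssim D^{-20}$. In expectation, $\lesssim MD$ pool members meet $w^*$. So a given column contains an entry exceeding $\beta$ in absolute value with probability at most $1/D$.

*(b) Columns.* Use (a) with $j=2$ and Minkowski's inequality. Since $\sum_{v\in\mathcal P}a_{vw}=\sum_{u\in w}a_ud_u$ has $L^2$ norm $O(M)$, we obtain

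$$\mathbb E\int\Big(\sum_{v\in\mathcal P}W_{vw}^2\Big)^2d\mu\lesssim M^2s.$$

*(c) Rows.* We claim that $\operatorname{Var}\|W_v\|^2\lesssim D^{-1/2}$. The squared norm is a sum of terms $\xi_{u_1}\xi_{u_2}$ over $u_1,u_2\in v^*$, with nonnegative coefficients $\lesssim K_{12}/D$. Split it into close pairs and other pairs.

For the close pairs, (12) gives variance $\lesssim D^{-2}\sum_{u,u'\in v^*}K(u,u')$. For the other pairs, consider the second moment. By (11), up to a total error of $D^{-100}$, we need only count the terms in which $u_3$ and $u_4$ are each close to $u_1$ or $u_2$. These give the same bound. Finally, by (5),

$$D^{-2}\sum_{u,u'\in v^*}K(u,u')\lesssim\int_{\mathcal G}a_{vw}^2\,dw\le2\rho.$$

*(d) Pairs of rows.* We claim that

$$\mathbb E\sum_{v\ne v'\in\mathcal P}\langle W_v,W_{v'}\rangle^2\lesssim M^2\rho s\lesssim D^{-0.4}s.$$

By the Mecke formula, the left side is

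$$\lesssim M^2D^{-2}\sum_{u_1,\dots,u_4\in U^*}K_{12}K_{24}K_{43}K_{31}\,|\mathbb E\,\xi_{u_1}\xi_{u_2}\xi_{u_3}\xi_{u_4}|.$$

The products of the $K$'s sum to $\lesssim D^4s$, so the tuples covered by (11) are negligible. There are $\lesssim Ds$ tuples that are connected under closeness. Every other tuple consists of two close pairs, and at least two of the four $K$'s join these pairs. Bound the product of those two by the sum of their squares. By (5), these tuples contribute $\lesssim\sum_{u,u'\in U^*}K(u,u')^2\lesssim D^2\rho s$ to the sum. The claim follows.

**Step 4: cleaning.** Obtain $W'$ from $W$ by zeroing the rows with $\|W_v\|^2>2$ and the rows whose set is repeated in the pool. We have $x\mathbf 1\{x>2\}\le2(x-1)^2$, and a pool member is repeated with probability at most $M/\Delta$. So (c) gives

$$\mathbb E\|W-W'\|^2\lesssim D^{-1/2}Ms.$$

Let $B$ be the Gram matrix of the rows of $W'$. Its spectrum lies in $[0,\Theta]$, where $\Theta=2(b+D)\Delta$ and $b+D$ bounds the set sizes. Its diagonal is at most $2$. Testing its off-diagonal part on the eigenvectors shows that

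$$\sum_{\text{eigenvalues }\lambda>4}\lambda\ \le\sum_{\lambda>4}(\lambda-2)^2\le\sum_{v\ne v'}B_{vv'}^2.$$

By Weierstrass's theorem, there is a polynomial $\varphi:[0,\Theta]\to[0,1]$ with $\varphi\le1/D$ on $[0,4]$ and $\varphi\ge1-1/\Theta$ on $[5,\Theta]$. It depends only on $D$ and $b$. By (d),

$$\mathbb E\|\varphi(B)\|_2^2+\mathbb E\|\varphi(B)W'\|^2\lesssim D^{-0.4}s.\tag{15}$$

The matrix $W'-\varphi(B)^2W'$ has Gram matrix at most $5I$. In this matrix, set the following to zero:

- the rows in which $\varphi(B)$ has sum of squares greater than $\beta$;
- the columns in which $\varphi(B)W'$ has sum of squares greater than $\beta$;
- the columns in which $W$ has an entry exceeding $\beta$ in absolute value.

Call the result $4R$. Zeroing rows or columns does not increase the operator norm. By Cauchy–Schwarz, the surviving entries of $\varphi(B)^2W'$ are at most $\beta$ in absolute value.

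By (15) and (a), the expected number of zeroed rows and the expected mass of zeroed columns are both $\lesssim D^{-0.16}s$. Each row of $W'$ has squared norm at most $2$. By (b) and Cauchy–Schwarz, the zeroed columns of $W'$ have expected squared norm $\lesssim D^{-0.08}Ms$ in total. Altogether,

$$\mathbb E\|W-4R\|^2\lesssim D^{-0.08}Ms.$$

With (13), this gives $|\mathbb E\langle Y,W-4R\rangle|\lesssim D^{-0.54}Ms$. Let $Q$ be the Gram matrix of $R$. Using (14), we have shown that

$$|R_{vw}|\le\beta,\qquad Q\preceq I/2,\qquad\mathbb E\langle Y,R\rangle\ge cMs/\sqrt D.\tag{16}$$

Exchanging any $\mathcal C_i$ with $\mathcal C_i'$ negates $W$ and leaves all zeroing decisions unchanged. It therefore negates $R$.

**Step 5: the draw.** Condition on all samples taken so far. Take two more independent samples $\mathcal C^+,\mathcal C^-$ of rate $1/3$ from $\mathcal G$. Independently, take a centered Gaussian vector $g$ with covariance $2\theta^2(I-Q)$. For $v\in\mathcal P$, put

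$$t_v=\frac1M\,e^{g_v-\operatorname{Var}(g_v)/2}\prod_{w\in\mathcal C^+}(1-\theta R_{vw})\prod_{w\in\mathcal C^-}(1+\theta R_{vw}).$$

The draw consists of:

- an independent sample of rate $1$ from the sets outside $\mathcal G$;
- the samples $\mathcal C_1,\dots,\mathcal C_\kappa$ and $\mathcal C^+$;
- each $v\in\mathcal P$, taken $\lfloor t_v\rfloor$ or $\lceil t_v\rceil$ times with mean $t_v$, independently given the $t_v$.

Let $\mathcal I$ be a sequence of at most $M+50$ pool members. Let $e_j(\mathcal I,w)$ be the $j$-th elementary symmetric polynomial in $(\theta R_{vw})_{v\in\mathcal I}$. In the expectation of $\prod_{v\in\mathcal I}Mt_v$, the Poisson factors contribute $\exp\big(2\int(e_2+e_4+\cdots)\,d\mu\big)$. The Gaussian factor cancels the term $e_2$. Thus

$$\mathbb E\prod_{v\in\mathcal I}Mt_v=\exp\big(2\theta^2\cdot\#\{\text{equal pairs in }\mathcal I\}+\omega_{\mathcal I}\big),\qquad\omega_{\mathcal I}=2\int(e_4+e_6+\cdots)\,d\mu.\tag{17}$$

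By (16), $\int|e_j|\,d\mu\le\binom{|\mathcal I|}j\theta^j\beta^{j-2}$ for $j\ge2$. Hence $|\omega_{\mathcal I}|\lesssim|\mathcal I|^4\beta^2$, and in particular $|\omega_{\mathcal I}|\le1$.

By (17), the $t_v$ have mean $1/M$, are pairwise uncorrelated, and have second moment $e^{2\theta^2}/M^2\le1/M$. Every set therefore has expected multiplicity $1/\Delta$, and the variance condition in the definition of a draw holds.

**Step 6: the probability of missing an element.** Keep the conditioning, and fix $u$ with $d_u\le M$. In this step, $v$ ranges over the pool members containing $u$. The probability that neither $\mathcal C^+$ nor the chosen pool members cover $u$ is

$$\pi_u=\mathbb E\Big[\mathbf 1\{\mathcal C^+\text{ misses }u\}\prod_v(1-t_v)^+\Big].$$

We first remove the positive parts, using

$$\prod_v(1-t_v)^+\le\prod_v(1-t_v)+\sum_vt_v^{50}\prod_{v'}(1+t_{v'}).$$

By (17), the last term has mean $O(M^{-49}e^{2550\theta^2})\le1/D$. Expand the first product and repeat the calculation of (17) with the indicator included. This gives

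$$\pi_u\le e^{-z_u/3}\sum_{\mathcal I}(-1/M)^{|\mathcal I|}e^{\ell_{\mathcal I}+\omega_{\mathcal I}}+\frac1D,\qquad\ell_{\mathcal I}=\int_{w\ni u}(e_1-e_2+e_3-\cdots)\,d\mu,$$

where $\mathcal I$ now ranges over the subsets of the $d_u$ members. Since $|\ell_{\mathcal I}|\lesssim|\mathcal I|\beta$, Taylor's theorem gives

$$e^{\ell_{\mathcal I}+\omega_{\mathcal I}}=1+\int_{w\ni u}(e_1-e_2)\,d\mu+\frac12\Big(\int_{w\ni u}e_1\,d\mu\Big)^2+2\int e_4\,d\mu,$$

up to an error $\lesssim|\mathcal I|^{12}\beta^3$. These errors total $\lesssim\beta^3$, because $\sum_{\mathcal I}M^{-|\mathcal I|}|\mathcal I|^{12}\le\sum_jj^{12}/j!$.

To sum the main terms, use the identity

$$\sum_{\mathcal I\supseteq\mathcal J}(-1/M)^{|\mathcal I|}=(1-1/M)^{d_u}\big(-1/(M-1)\big)^{|\mathcal J|}.$$

Put $r_v(w)=\theta R_{vw}/(M-1)$, $S_1=\sum_vr_v$ and $S_2=\sum_vr_v^2$. The diagonal terms of the squared integral contribute with a negative sign and may be dropped. The main terms therefore sum to at most $(1-1/M)^{d_u}$ times

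$$1-\int_{w\ni u}S_1\,d\mu-\frac12\int_{w\ni u}(S_1^2-S_2)\,d\mu+\frac12\Big(\int_{w\ni u}S_1\,d\mu\Big)^2+2\int e_4(r)\,d\mu.$$

Since $\mu\{w\ni u\}\le1$, the two terms that are quadratic in $S_1$ have a nonpositive sum by Cauchy–Schwarz. By (16),

$$|S_1|\lesssim\beta,\qquad S_2\lesssim\beta^2/M,\qquad\int(S_1^2+S_2)\,d\mu\lesssim1/M.$$

Newton's identities give $|e_4(r)|=O((S_1^2+S_2)^2)$, so $\int|e_4(r)|\,d\mu\lesssim\beta^2/M$. All errors together are $\lesssim\beta^2/M+\beta^3+1/D\lesssim D^{-0.53}$. Hence

$$\pi_u\le e^{-z_u/3}(1-1/M)^{d_u}\Big(1-\frac\theta{M-1}\sum_v\int_{w\ni u}R_{vw}\,d\mu\Big)+D^{-1/2}.\tag{18}$$

**Step 7: the surplus.** The count $d_u$ is Poisson with mean at most $M/3$. Using (18) also when $d_u>M$ adds an expected error of at most $\mathbb E[(1+d_u)\mathbf 1\{d_u>M\}]\le1/D$.

Multiply (18) by $a_ue^{-(1-z_u)}\prod_i\mathbf 1\{\mathcal C_i\text{ misses }u\}$, take expectations, and sum over $u$. The left side becomes the expected uncovered weight, and the leading term becomes $L/e$.

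In the term containing $R$, we may replace the product of indicators by $2^{-\kappa}\xi_u$. This is because each exchange of $\mathcal C_i$ with $\mathcal C_i'$ preserves the distribution and negates $R$. By (16), the surplus is at least

$$\frac{2^{-\kappa}\theta}{M-1}\,\mathbb E\langle Y,R\rangle-\frac{2L}{\sqrt D}\ \ge\ \frac{(c\theta-1)s}{\sqrt D}.$$

For $D\ge D_0$, this is at least a constant multiple of $\rho s$. ∎

### B.4 Running Time

In this subsection, constants may depend on $D$ and $b$. The regular instance is built within the time bound of Proposition 3. It has $O(s)$ sets, and each of them meets $O(1)$ others.

There are thus $O(s)$ pairs to sort in B.2. Each deletion during peeling changes $O(1)$ values of $F$, which we keep in a heap. The matrix $H$ is built in expected time $O(s)$. Its row and column sums are at most $1$, since $d_u2^{-d_u}\le1$ and active sets are light. For the third draw, the Gaussians on $I_2$ can be generated as

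$$(H^TH+D^{-2}I)^{-1/2}(-H^Tg+g'/D),$$

where $g$ is the vector on $I_1$ and $g'$ is an independent standard Gaussian vector.

In B.3, each $N_v$ is computed from (10) in constant time. The polynomial $\varphi$ has constant degree. So $R$ and $Q$ have $O(1)$ nonzero entries per row and column, and are computed in expected time $O(s)$.

It remains to apply $(H^TH+D^{-2}I)^{-1/2}$ and $(I-Q)^{1/2}$ to a vector. The spectra of $H^TH+D^{-2}I$ and $I-Q$ lie in a fixed compact subset of $(0,\infty)$. Hence $O(\log s)$ terms of the binomial series give operator error at most $s^{-10}$, and each term costs one sparse multiplication. The selection probabilities are Lipschitz in $g_i$ and in $t_v$, and $\mathbb E\sum_vt_v\le s$. The exact and approximate procedures can therefore be coupled to agree with probability at least $1-1/s$.

This completes the proof of Proposition 3. ∎

### B.5 Small Budgets

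*Proof of Lemma 5.* Let $S^*$ be optimal, and put $\tau=k-|S^*|$ and $h=\lceil10k/p\rceil$. Let $T^*$ consist of the $h$ heaviest friends of $S^*$, or all of them if there are fewer.

Suppose that some friends are omitted, and let $\underline w$ be the least weight in $T^*$. By Chebyshev's inequality, fewer than $\tau$ members of $T^*$ arrive with probability at most $1/8$. The omitted friends thus contribute at most $\tau\underline w/8$, while $\mathrm{OPT}\ge7\tau\underline w/8$. Restricting to $T^*$ loses at most $\mathrm{OPT}/7$.

Round the weights down to multiples of $p\max_uw_u/(100k)$. This loses at most $\mathrm{OPT}/100$, since $\mathrm{OPT}\ge p\max_uw_u$. Round the probabilities down to powers of $1.01$. By thinning the arrivals, this loses a factor of at most $1.01$.

Color the friends independently and uniformly with $100h^2$ colors. The *type* of a friend consists of her color, rounded weight and rounded probability. The *signature* of a core node is the set of types among its friends. Keep one node for each signature. Evaluate all $O_{k,p}(1)$ feasible sets of kept nodes exactly, and return the best.

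With probability at least $0.99$, the members of $T^*$ have distinct colors. In that case, replacing each node of $S^*$ by the kept node with its signature gives distinct friends with the same types as those in $T^*$. The expected ratio is at least $0.99\,(6/7-0.01)/1.01>0.8$. ∎

## Appendix C. Hardness Proofs

We use the following consequence of the PCP theorem and parallel repetition [3, 20], in the regular form used in [11]. A projection game has a biregular bipartite graph, left and right alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vz}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if its left label projects to its right label. For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable games from games in which every labeling satisfies at most a fraction $\delta$ of the edges. The alphabets have size $\delta^{-O(1)}$.

*Proof of Lemma 6.* Take $\delta=D^{-7}$, and let $s$ be the number of left vertices. Disjoint copies make $s$ as large as needed. There is one set for each pair $(v,\sigma)$ of a left vertex and a label.

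To generate an element, choose a uniform right vertex $z$, independent uniform neighbors $v_1,\dots,v_D$ of $z$, and a uniform function $h:\Sigma'\to\{1,\dots,D\}$. The element belongs to $(v,\sigma)$ if, for some $i$, we have $v=v_i$ and $h(\pi_{vz}(\sigma))=i$. Generate $Ds$ elements independently.

A satisfying labeling gives $s$ sets. They cover every element, as one sees by taking $i$ to be the value of $h$ at the label of $z$.

For soundness, fix a family of $\alpha s$ sets with $\alpha\le2$. It gives each left vertex a list of labels, of average length $\alpha$. Let $\zeta$ be the probability that two independent neighbors of a random $z$ have lists of length at most $D^2$ whose projections intersect.

Label each left vertex randomly from its list. Label each right vertex by projecting a random label from the list of a random neighbor. Empty lists give arbitrary labels. This satisfies an expected fraction of at least $\zeta/D^4$ of the edges, so $\zeta\le D^{-3}$.

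By Markov's inequality and a union bound, the projected lists of $v_1,\dots,v_D$ are pairwise disjoint except with probability $3/D$. When they are disjoint, the probability over $h$ that the element is uncovered is at least $(1-1/D)^m$, where $m$ is the total length of the lists. Since $\mathbb Em=\alpha D$, Jensen's inequality shows that a random element is uncovered with probability at least

$$(1-1/D)^{\alpha D}-3/D\ge e^{-\alpha}-O(1/D).$$

There are at most $(e|\Sigma|)^{2s}=\exp(O(s\ln D))$ families of at most $2s$ sets. Apply Hoeffding's inequality to the $Ds$ elements and take a union bound over these families. With probability at least $1-e^{-s}$, none of them exceeds its expected covered fraction by more than $O(\sqrt{\ln D/D})$. ∎
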